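\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\sr}{\mathsf{SR}}
\newcommand{\CAL}{\mathsf{CAL}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\I}{\mathbb I}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\title{Optimal Swap Regret for Convex Losses on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks
\begin{document}
\maketitle

\begin{abstract}
We show that the minimax expected swap regret against $T$ adaptively chosen bounded convex losses on the unit interval is $\Theta(\sqrt T)$. The best earlier upper bound, due to \citet{hsw}, was $O(\sqrt T\log T)$ and required Lipschitz losses. Our algorithm takes $\poly(T)$ time. It also achieves swap regret $O(\sqrt{T\log(1/\delta)})$ with probability $1-\delta$, which we show is optimal. For Lipschitz losses we obtain the same bounds when the only feedback is one subgradient at the point played. The main idea is to train bins: a bin is deliberately played at a short distance from the best prediction until it has built a reserve against distant swaps. Training bins in a fixed spatial order makes the costs of the scales in multi-scale binning decay geometrically. As a consequence, the optimal median calibration error is $\Theta(\sqrt T)$, even with one bit of feedback per round.
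\end{abstract}

\section{Introduction}

An online predictor has low swap regret if no relabeling of its predictions, chosen in hindsight, would have reduced its loss by much. This requirement links online learning to calibration and correlated equilibria \citep{fv,bm}. For predictions $p_t\in[0,1]$ and losses $\ell_t:[0,1]\to\R$, the swap regret is
\[
\sr(p_{1:T};\ell_{1:T}):=\sup_{\sigma:[0,1]\to[0,1]}\ \sum_{t=1}^T\big(\ell_t(p_t)-\ell_t(\sigma(p_t))\big).
\]
We abbreviate it to $\sr$.

\citet{full-swap} asked whether $\widetilde O(\sqrt T)$ swap regret is possible for Lipschitz convex losses, where a uniform discretization gives only $\widetilde O(T^{2/3})$. \citet{hsw} answered the question by using bins of many widths at once. They proved that $\E[\sr]=O(\sqrt T\log T)$ is achievable in polynomial time. For $\delta\le1/T$ they also obtained $\sr=O(\sqrt{T\log T\log(1/\delta)})$ with probability $1-\delta$. Their lower bound is $\Omega(\sqrt T)$.

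Part of this gap comes from a union bound over bins. The other part is structural: there are $\Theta(\log T)$ scales, and the analysis pays the same sampling error at each one. This leaves open whether an adversary can collect regret from all scales together. We show that it cannot gain more than a constant factor in this way.

\subsection{Our Contributions}

We determine the optimal rate in two models. Each is at least as hard for the predictor as the model of \citet{hsw}, in which the losses are $1$-Lipschitz and fully revealed.

\begin{problem}\label{prob:main}
Round $t=1,\ldots,T$ proceeds as follows.
\begin{enumerate}
\item The predictor commits to a distribution $\rho_t$ on $[0,1]$.
\item Knowing $\rho_t$ and the past, the adversary picks a convex loss $\ell_t:[0,1]\to\R$.
\item The predictor draws $p_t\sim\rho_t$, pays $\ell_t(p_t)$, and receives feedback.
\end{enumerate}
In the \emph{bounded model}, $\sup\ell_t-\inf\ell_t\le1$, and the feedback is access to the values of $\ell_t$. In the \emph{subgradient model}, $\ell_t$ is $1$-Lipschitz, the adversary fixes in step~2 a subgradient $g_t(x)$ at every $x$, and the feedback is the single number $g_t(p_t)$.
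\end{problem}

\begin{theorem}\label{thm:main}
In the bounded model, for every $T\ge1$ there is a $\poly(T)$-time predictor with
\[
\E[\sr]=O(\sqrt T).
\]
For every $\delta\in(0,1/2]$ there is also a $\poly(T)$-time predictor with $\sr=O(\sqrt{T\log(1/\delta)})$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{thm:grad}
Both conclusions of Theorem~\ref{thm:main} hold in the subgradient model.
\end{theorem}

All hidden constants are absolute. Theorem~\ref{thm:main} allows losses with unbounded slope, such as $1-\sqrt p$. We do not treat such losses under subgradient feedback. The next lemma shows that both theorems are tight. Its expectation bound already appears in \citet{hsw}.

\begin{lemma}\label{lm:lower}
Let $\ell_t(p)=|p-y_t|$, where the $y_t$ are independent and uniform on $\{0,1\}$. For every predictor and every $\delta\in(0,1/8]$, with probability greater than $\delta$,
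\[
\sr=\Omega\big(\min\{T,\sqrt{T\log(1/\delta)}\}\big).
\]
In particular, $\E[\sr]=\Omega(\sqrt T)$.
\end{lemma}
\begin{proof}
Let $\sigma(p)=p-1/2$ for $p\ge1/2$ and $\sigma(p)=p+1/2$ otherwise. The slope of $\ell_t$ is a uniform sign, independent of $p_t$ and the past. So the regret against $\sigma$ is $S_T/2$ for a simple random walk $S$. Since $\E S_n^2=n$ and $\E S_n^4\le3n^2$, the Paley--Zygmund inequality and symmetry give $\Pr[S_n\ge\sqrt n/3]\ge(8/9)^2/6>1/8$.

Split the rounds into $k=\min\{T,\lfloor\log_8(1/\delta)\rfloor\}$ segments of length at least $T/(2k)$. By independence, $S_T\ge\sqrt{kT/18}$ with probability greater than $8^{-k}\ge\delta$. The last claim follows because $\sr\ge0$.
\end{proof}

\subsubsection{Implications to Calibration for Elicitable Properties}

Given a scoring function $S(p,y)$ and outcomes $y_t$, \citet{hsw} define a calibration error $\CAL_S$, which equals the swap regret for the losses $\ell_t=S(\cdot,y_t)$. The median is elicited by $|p-y|$. The $q$-quantile is elicited by $q(y-p)_++(1-q)(p-y)_+$, which has subgradient $\I[y\le p]-q$. The results above therefore give the following.

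\begin{corollary}
If each $S(\cdot,y)$ is convex with values in $[0,1]$, then $\E[\CAL_S]=O(\sqrt T)$ is achievable. For the median and for every quantile, the predictor only needs to observe the bits $\I[y_t\le p_t]$. The minimax expected median calibration error is $\Theta(\sqrt T)$.
\end{corollary}

\subsection{Technical Overview}

This subsection is informal. Suppose that the losses are $1$-Lipschitz, and that the predictor knows the mean $f$ of the next loss. Let $\gamma\approx1/\sqrt T$ be the error we accept per round.

\paragraph{Reserves.}
Take a bin and an interval around it. At each end of the interval, add up the outward slopes of the losses over the rounds in which the bin is played. We call this sum a \emph{reserve}. By convexity, swapping the bin to a point beyond an end is no better than swapping it to that end, unless the reserve there is negative.

\paragraph{Challenge with Multi-scale Binning.}
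We start from the multi-scale binning of \citet{hsw}. For each $f$ there is a scale $r$ and an interval of length $r$ whose outward slopes are at least $\eps=\gamma/r$, and which contains a grid point that is $O(\gamma)$-optimal for $f$. If we play that point, its reserves are random walks with drift at least $\eps$. Such a walk can dip to about $-1/\eps$ early on, and the adversary can abandon the bin at that moment. With $1/r$ bins, the cost is $1/\gamma$ at every scale. This accounting gives $\gamma T+\gamma^{-1}\log(1/\gamma)$ even without union bounds.

\paragraph{Training a Bin.}
Group the bins of scale $r$ into blocks of length $L\gg r$, and measure reserves at the ends of the block. Suppose $f$ is minimized in the block, and let $\mu$ be the smaller of the two outward slopes. Any bin between the minimizer and the end with slope $\mu$ is $L\mu$-optimal. Playing it adds at least $\mu$ to both of its reserves in expectation. Thus a unit of reserve costs only $L$. Once its reserves reach about $\log(1/L)/\eps$, the bin can absorb later dips, and we call it \emph{mature}.

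\paragraph{Training in Order.}
A partly trained bin is still vulnerable, so there must be few of them. Each block has two copies of its bins, one trained from left to right and the other from right to left. We use the copy that starts at the end with the smaller slope. If training has reached the bin we want, we play that bin. Otherwise the bin currently in training lies between the minimizer and that end, so it is cheap to train. Each block then has only $O(1)$ partly trained bins.

Up to factors of $\log(1/r)$, scale $r$ now costs $L/\gamma$ for training and $r/(L\gamma)$ for the partly trained bins. Swaps within a block are handled by an external regret algorithm in each bin, at a total cost of $L^2/(r\gamma)$. For $L=r^{2/3}$, all three terms are at most $r^{1/3}/\gamma$. Their sum over the dyadic scales is $O(1/\gamma)$.

\paragraph{Efficient Algorithms via a Potential.}
We record these costs in a potential whose expected increase is at most an affine function of the loss. A linear program in each round then removes the need to know $f$. For bounded losses, a slope at distance $x$ from the boundary can be as large as $1/x$. Averaged over blocks, this costs another factor of $\log(1/r)$, which the geometric decay absorbs. Under subgradient feedback, we estimate reserves by playing the ends of an interval with probability inversely proportional to their slopes.

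\subsection{Related Work}

The closest work is \citet{hsw}. Appendix~\ref{sec:related} discusses other work and the origins of the standard tools we use.

\section{Preliminaries}

Suppose each round $t$ has a label $i_t$ that determines the prediction, $p_t=b_{i_t}$. Distinct labels may share a point. Letting the swap depend on the label can only increase the regret, so
\begin{equation}\label{eq:labels}
\sr\le\sum_i\ \sup_{s\in[0,1]}\ \sum_{t:\,i_t=i}\big(\ell_t(b_i)-\ell_t(s)\big).
\end{equation}

For a closed interval $W\subseteq[0,1]$, let $\cE(W)$ be the set of its \emph{inner ends}, that is, its endpoints in $(0,1)$. Let $g(x)$ be a subgradient of a convex loss $\ell$ at $x$. The \emph{outward slope} at $e\in\cE(W)$ is $D_e:=g(e)$ if $e$ is the right end of $W$, and $D_e:=-g(e)$ if it is the left end. If $s\in[0,1]\setminus W$, then the point $e$ of $W$ nearest to $s$ is an inner end, and
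\begin{equation}\label{eq:outward}
\ell(e)-\ell(s)\le-\dist(s,W)\,D_e.
\end{equation}

\begin{lemma}\label{lm:slope}
If $g$ is a subgradient of a convex $\ell:[0,1]\to[0,1]$ at $x\in(0,1)$, then
\[
-\frac1x\le g\le\frac1{1-x}\qquad\text{and}\qquad x(1-x)g^2\le1+(2x-1)g.
\]
\end{lemma}
\begin{proof}
The first claim follows from $\ell(0)\ge\ell(x)-xg$ and $\ell(1)\ge\ell(x)+(1-x)g$. The second is the expansion of $(1+xg)(1-(1-x)g)\ge0$.
\end{proof}

Call $h:(0,\infty)\to[0,\infty)$ \emph{admissible} if it is differentiable, nondecreasing and concave, and $Zh'(Z)\le50$ for all $Z$. Given a rate $\lambda>0$ and a vector $R=(R_e)_e$, define
\begin{equation}\label{eq:potential}
Z(R):=\sum_e\exp(-\lambda R_e),\qquad
\Phi_h(R):=\frac{h(Z(R))}\lambda,\qquad
\theta_e:=h'(Z(R))\exp(-\lambda R_e).
\end{equation}
The \emph{weights} $\theta_e$ are nonnegative and sum to $Zh'(Z)$, where $Z=Z(R)$.

\begin{lemma}\label{lm:drift}
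Let $h$ be admissible and $0<\alpha\le\lambda/200$. Suppose $\lambda|y_e|\le1$ for all $e$. Then $U:=\lambda^{-1}\sum_e\theta_e(\exp(-\lambda y_e)-1)$ satisfies
\[
\Phi_h(R+y)-\Phi_h(R)\le U,\qquad \alpha|U|\le1,\qquad
U+\alpha U^2\le\sum_e\theta_e(-y_e+2\lambda y_e^2).
\]
\end{lemma}
\begin{proof}
The first claim is the tangent bound for the concave function $h$. For $|x|\le1$ we have $|\exp(x)-1|\le2|x|$ and $\exp(x)\le1+x+x^2$. The former gives $|U|\le2\sum_e\theta_e|y_e|\le100/\lambda$. By Cauchy--Schwarz it also gives $U^2\le200\sum_e\theta_ey_e^2$. The latter gives $U\le\sum_e\theta_e(-y_e+\lambda y_e^2)$. Now use $200\alpha\le\lambda$.
\end{proof}

The next two lemmas are standard. They are proved in Appendices~\ref{sec:conc} and~\ref{sec:minimax}. Running times count operations on real numbers, including rounding, $\exp$, $\ln$ and square roots.

\begin{lemma}\label{lm:conc}
Let $\alpha>0$, let $\Psi_0$ be a constant, and suppose $\Psi_t-\Psi_{t-1}\le\sum_{k=1}^7U_{t,k}$ for random variables adapted to a filtration $(\mathcal F_t)$. Assume that $\alpha|U_{t,k}|\le1$ and $\E[\sum_k(U_{t,k}+\alpha U_{t,k}^2)\mid\mathcal F_{t-1}]\le\beta$. Then $\E[\Psi_T]\le\Psi_0+\beta T$, and with probability at least $1-\delta$,
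\[
\Psi_T\le\Psi_0+\beta T+7\ln(1/\delta)/\alpha.
\]
\end{lemma}

\begin{lemma}\label{lm:minimax}
Let $A_1,\ldots,A_n$ be affine functions on a nonempty polytope $\cP\subseteq[-1,1]^d$ given by rational inequalities. Suppose $\min_iA_i(z)\le\beta$ for every $z\in\cP$. For $\gamma\in(0,1)$, we can compute a distribution $\kappa$ such that $\sum_i\kappa_iA_i(z)\le\beta+\gamma$ for all $z\in\cP$. The time is polynomial in $n$, the description length of $\cP$, and $\log(K/\gamma)$, where $K\ge1$ bounds the absolute values of the coefficients of the $A_i$.
\end{lemma}

\section{Multi-scale Binning with Training}\label{sec:bins}

This section describes the structure shared by our two algorithms. Fix $\gamma=2^{-J}$ for an integer $J\ge1$, and put $\alpha:=\gamma/20000$. For each \emph{level} $j=0,\ldots,J$, define
\[
r_j:=2^{-j},\qquad L_j:=2^{-\lceil2j/3\rceil},\qquad\eps_j:=\gamma/r_j.
\]
We drop the subscript when the level is clear. Note that $\gamma\le r\le L$ and $\gamma\le\eps\le1$, and that $L\le1/2$ for $j\ge1$. Moreover,
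\begin{equation}\label{eq:decay}
\max\{L,\ r/L,\ L^2/r\}\le2\cdot2^{-j/3}.
\end{equation}

\subsection{Cells, Blocks and Tracks}

The \emph{cells} and \emph{blocks} of level $j$ are the closed dyadic subintervals of $[0,1]$ of length $r_j$ and $L_j$, respectively. Objects of different levels are regarded as distinct. The \emph{sites} of a cell are its midpoint and its inner ends. All sites lie in $G:=(0,1)\cap\frac\gamma2\mathbb Z$.

\begin{definition}
Let $B$ be a block of level $j\ge1$ and let $e\in\cE(B)$. The \emph{track} $(B,e)$ is a list of copies of the level-$j$ cells contained in $B$, in order of increasing distance from $e$. Each copy has its own \emph{bin} at each of its sites. The level-$0$ cell $[0,1]$ is the \emph{root}. It has one bin, at $1/2$.
\end{definition}

A block of level $j\ge1$ has one or two tracks and at most $6L/r$ bins. So there are $O(1/\gamma)$ bins in total.

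Every bin in a track starts out \emph{immature}, and the algorithm may declare it \emph{mature} permanently. The \emph{frontier} of a track is its first cell with an immature bin, if there is one. A cell in a track is \emph{open} if all bins of all earlier cells in that track are mature. The root is always open.

Our algorithms play a bin only when its cell is open. An open cell stays open, and an open cell with an immature bin is a frontier. Therefore, at all times,
\begin{equation}\label{eq:frontier}
\text{each track contains at most three immature bins that have been played.}
\end{equation}

\subsection{Responding to a Known Loss}

Given a function $g$ on $G$, call a cell or block $W$ of level $j$ \emph{steep} if $D_e\ge\eps_j$ for all $e\in\cE(W)$. The next lemma says that we can always either use a nearly optimal bin or train a bin cheaply.

\begin{lemma}\label{lm:response}
Let $g:G\to\R$ be nondecreasing with $-1/x\le g(x)\le1/(1-x)$. Whichever bins are mature, at least one of the following holds at some level.
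\begin{enumerate}
\item[(a)] Some open cell is steep, lies in a steep block, and has a site $b$ with $|g(b)|\le2\eps$.
\item[(b)] Some track of a steep block $B$ has a frontier, and every site $b$ of this frontier satisfies $|g(b)|\le\mu:=\min_{e\in\cE(B)}D_e$.
\end{enumerate}
\end{lemma}
\begin{proof}
The root is steep because it has no inner ends. Let $I=[u,v]$ be a steep cell of the largest possible level $j$. We first show that $I$ has a site $b$ with $|g(b)|\le2\eps_j$.

Suppose $j<J$ and $|g|>2\eps_j=\eps_{j+1}$ at all sites of $I$. If $g$ is positive at the midpoint, then the left half of $I$ is steep. Otherwise the right half is steep. Both contradict the choice of $j$. If $j=J$, assume by symmetry that $I\subseteq[0,1/2]$. Then $v$ is a site, and $1=\eps_J\le g(v)\le1/(1-v)\le2\eps_J$.

Let $B$ be the level-$j$ block containing $I$. If an end of $B$ is inner, then so is the end of $I$ on the same side. Since $g$ is nondecreasing, $B$ is steep. If $j=0$, then (a) holds. Otherwise, let $e\in\cE(B)$ attain $\mu$. If the copy of $I$ in the track $(B,e)$ is open, then (a) holds again.

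In the remaining case, this track has a frontier that comes before $I$. If $e$ is the right end of $B$, each site $b$ of the frontier satisfies $v\le b\le e$, so $0<g(v)\le g(b)\le g(e)=\mu$. The case of the left end is symmetric. Thus (b) holds.
\end{proof}

\section{Efficient Algorithm for Bounded Losses}\label{sec:bounded}

We now prove Theorem~\ref{thm:main}. Neither the regret nor the algorithm changes when a constant is added to a loss, so we assume that the losses take values in $[0,1]$.

We also replace each loss by its piecewise linear interpolant at the multiples of $\gamma/2$. This costs at most $\gamma T$ in swap regret. Indeed, all our predictions are grid points. For a comparator $s\le1/2$, the first grid point $s'\ge s$ satisfies
\[
\ell(s')\le\ell(s)+\frac{s'-s}{1-s}\big(\ell(1)-\ell(s)\big)\le\ell(s)+\gamma,
\]
and the case $s>1/2$ is symmetric.

The interpolants form a polytope $\cP$, consisting of the vectors of grid values in $[0,1]$ with nonnegative second differences. In this section $g$ is the right derivative of $\ell\in\cP$. For fixed $x\in(0,1)$, both $\ell(x)$ and $g(x)$ are linear in $\ell$, and $|g(x)|\le2/\gamma$.

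\paragraph{Swaps within a Block.}
Consider a bin whose block $B$ has length $L$ and midpoint $c$, and let $\omega:=c(1-c)$. For the root, $B=[0,1]$. The bin keeps a \emph{pointer} $x\in(0,1)$, initially $c$. When the bin is played, the pointer takes an exponentiated gradient step \citep{kw} with $\eta:=\gamma/2\le1/4$:
\begin{equation}\label{eq:pointer}
x\ \leftarrow\ \frac{x\exp(-\eta g(x))}{1-x+x\exp(-\eta g(x))}.
\end{equation}
The pointer is allowed to leave $B$.

\begin{lemma}\label{lm:pointer}
If the pointer takes the values $x_1,\ldots,x_n$ against losses $\ell_1,\ldots,\ell_n\in\cP$, then for every $s\in B$,
\[
\sum_{k=1}^n\big(\ell_k(x_k)-\ell_k(s)\big)\le\frac{4L^2}{\gamma\omega}+\gamma n.
\]
\end{lemma}
\begin{proof}
Let $u:=\eta+(1-2\eta)s$, and let $\KL$ denote the binary relative entropy. Consider one step from $x$ to $x'$ with $g=g(x)$, and let $\xi$ be a Bernoulli variable with mean $x$. Using $|\eta g|\le1$ and then Lemma~\ref{lm:slope},
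\begin{align*}
\KL(u\|x)-\KL(u\|x')&=\eta g(x-u)-\ln\E\exp\big(-\eta g\cdot(\xi-x)\big)\\
&\ge\eta g\cdot(x-u)-\eta^2g^2x(1-x)\\
&\ge\eta g\cdot(x-u)-\eta^2\big(1+(2x-1)g\big)\\
&=\eta(1-2\eta)\,g\cdot(x-s)-\eta^2,
\end{align*}
where $g$ is a scalar throughout. Sum over the steps, and use $\ell(x)-\ell(s)\le g\cdot(x-s)$ and $1-2\eta\ge1/2$. The regret is then at most $4\KL(u\|c)/\gamma+\gamma n$. Finally, $|u-c|\le\eta+L/2\le L$, so $\KL(u\|c)\le(u-c)^2/\omega\le L^2/\omega$.
\end{proof}

\paragraph{Swaps beyond a Block.}
Each non-root bin $i$ keeps reserves $R_i=(R_{i,e})_{e\in\cE(B)}$. Here $R_{i,e}$ is the sum of $D_e$ over the rounds in which $i$ was played. The rate of the bin is
\[
\lambda:=\omega\eps/16.
\]
Since $\omega\ge L/4\ge r/4$, we have $\lambda\ge\gamma/64\ge200\alpha$.

Every $e\in\cE(B)$ satisfies $e(1-e)\ge\omega/2$. For a left end, $e\ge L$ implies $e\ge2c/3$, while $1-e\ge1-c$. A right end is symmetric. Lemma~\ref{lm:slope} now gives $|D_e|\le2/\omega$, and
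\begin{equation}\label{eq:Q}
\lambda|D_e|\le1,\qquad
D_e^2\le Q_e:=\frac{1+(2e-1)g(e)}{e(1-e)}\le\frac2\omega(1+|D_e|).
\end{equation}
Unlike $D_e^2$, the quantity $Q_e$ is affine in $\ell$.

The bin becomes mature the first time $Z(R_i)\le L$. Initially $Z(R_i)\in\{1,2\}$, so an immature bin always has $Z(R_i)>L$. Its potential is $\Phi_i:=\Phi_h(R_i)$, where
\[
h(Z):=\begin{cases}\ln(1+LZ)+4L\ln(1+Z/L)&\text{while $i$ is immature},\\
\ln(1+Z)&\text{once $i$ is mature}.\end{cases}
\]
Both functions are admissible. The change of function never increases $\Phi_i$, because $4L\ln(1+Z/L)\ge2Z\ge\ln(1+Z)$ for $Z\le L$. For the root, we put $\Phi_i:=0$.

Let $b_i$, $x_i$ and $\theta_{i,e}$ be the site, current pointer and current weights \eqref{eq:potential} of bin $i$. Define the affine function
\[
A_i(\ell):=\ell(b_i)-\ell(x_i)+\sum_{e\in\cE(B)}\theta_{i,e}(-D_e+2\lambda Q_e).
\]

\begin{lemma}\label{lm:exists-bin}
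At any time and for every $\ell\in\cP$, some bin $i$ of an open cell has $A_i(\ell)\le2\gamma$.
\end{lemma}
\begin{proof}
If $B$ is steep, then \eqref{eq:Q} and $\eps\le1$ give $Q_e\le4D_e/(\omega\eps)$. Hence
\begin{equation}\label{eq:half}
-D_e+2\lambda Q_e\le-D_e/2<0.
\end{equation}
Next, let $W$ be a steep cell or block containing $b_i$, and let $x'$ be the point of $W$ nearest to $x_i$. By \eqref{eq:outward} we have $\ell(x')\le\ell(x_i)$, so
\begin{equation}\label{eq:cost}
\ell(b_i)-\ell(x_i)\le\ell(b_i)-\ell(x')\le|W|\,|g(b_i)|.
\end{equation}

Apply Lemma~\ref{lm:response}. In case (a), take the bin at the site $b$. By \eqref{eq:half} and \eqref{eq:cost} with $W$ its cell, $A_i(\ell)\le2r\eps=2\gamma$. In case (b), take an immature bin of the frontier. It has $Z>L$, so
\[
\sum_e\theta_{i,e}=Zh'(Z)\ge\frac{4LZ}{L+Z}\ge2L.
\]
By \eqref{eq:half} and \eqref{eq:cost} with $W=B$, we get $A_i(\ell)\le L\mu-2L\cdot\mu/2=0$.
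\end{proof}

\paragraph{Prediction Algorithm.} In round $t$:
\begin{enumerate}
\item Using Lemmas~\ref{lm:exists-bin} and~\ref{lm:minimax}, compute a distribution $\kappa_t$ on the bins of open cells such that $\E_{i\sim\kappa_t}A_i(\ell)\le3\gamma$ for all $\ell\in\cP$.
\item Draw $i_t\sim\kappa_t$ and predict $p_t=b_{i_t}$.
\item Update the pointer of $i_t$ by \eqref{eq:pointer}. Unless $i_t$ is the root bin, update its reserves, and declare it mature if $Z(R_{i_t})\le L$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar x_t$ be the pointer of $i_t$ before its update in round $t$. Define
\[
\Psi_t:=\sum_{k\le t}\big(\ell_k(p_k)-\ell_k(\bar x_k)\big)+\sum_i\Phi_i,
\]
with the potentials evaluated after round $t$. Then $\Psi_t-\Psi_{t-1}\le U_1+U_2$. Here $U_1=\ell_t(p_t)-\ell_t(\bar x_t)\in[-1,1]$, and $U_2$ is given by Lemma~\ref{lm:drift} with $y_e=D_e$ (or is $0$ for the root). By that lemma and \eqref{eq:Q},
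\[
\sum_{k=1}^2(U_k+\alpha U_k^2)\le A_{i_t}(\ell_t)+\alpha.
\]
The loss is fixed before $i_t$ is drawn. So Lemma~\ref{lm:conc} applies with $\beta=4\gamma$ and the other five terms equal to zero.

We next bound the regret in terms of $\Psi_T$. Fix a bin $i$ that was played $n_i\ge1$ times, and a comparator $s$. Let $s'$ be the point of its block $B$ nearest to $s$. If $s\notin B$, then $s'$ is an inner end $e$, and \eqref{eq:outward} gives
\[
\sum_{t:\,i_t=i}\big(\ell_t(s')-\ell_t(s)\big)\le\max\{-R_{i,e},0\}\le\frac{\ln(1+Z(R_i))}\lambda\le\Phi_i+F_i.
\]
Here $F_i:=\ln(1/L)/\lambda$ if $i$ is immature at the end, and $F_i:=0$ otherwise. The last step uses $L(1+Z)\le1+LZ$. If $s\in B$, the sum is zero. Applying Lemma~\ref{lm:pointer} to $s'$, we obtain
\[
\sum_{t:\,i_t=i}\big(\ell_t(b_i)-\ell_t(s)\big)\le\sum_{t:\,i_t=i}\big(\ell_t(p_t)-\ell_t(\bar x_t)\big)+\Phi_i+F_i+\frac{4L^2}{\gamma\omega}+\gamma n_i.
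\]
All potentials are nonnegative. By \eqref{eq:labels}, and including the cost of interpolation,
\begin{equation}\label{eq:total}
\sr\le(\Psi_T-\Psi_0)+2\gamma T+\Psi_0+\sum_{i\text{ played}}F_i+\sum_i\frac{4L^2}{\gamma\omega}.
\end{equation}

We claim that the last three terms total $O(1/\gamma)$. The root contributes $16/\gamma$. Consider a block of level $j\ge1$. It has $O(L/r)$ bins, each with initial potential $O(jL/\lambda)$. By \eqref{eq:frontier}, at most six of its played bins have $F_i\ne0$, and for these $F_i=O(j/\lambda)$. Since $1/\lambda=16r/(\gamma\omega)$, the block contributes
\[
\frac1{\gamma\omega}\cdot O\Big(jL^2+jr+\frac{L^3}r\Big).
\]
Because $1/\omega=1/c+1/(1-c)$, the sum of $1/\omega$ over the blocks of level $j$ is $\frac2L\sum_{k=1}^{1/L}\frac1{k-1/2}=O(j/L)$. By \eqref{eq:decay}, level $j$ therefore contributes
\[
\frac{j^2}\gamma\cdot O\Big(L+\frac rL+\frac{L^2}r\Big)=O\Big(\frac{j^22^{-j/3}}\gamma\Big).
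\]
Summing over $j$ proves the claim.

Now \eqref{eq:total} and Lemma~\ref{lm:conc} give, for $\delta\le1/2$,
\begin{equation}\label{eq:final}
\E[\sr]=O\Big(\gamma T+\frac1\gamma\Big),\qquad
\sr=O\Big(\gamma T+\frac{\ln(1/\delta)}\gamma\Big)\ \text{ with probability at least }1-\delta.
\end{equation}
Let $\gamma^*:=\sqrt{\ln(1/\delta)/T}$. If $\gamma^*>1/2$, the bound $\sr\le T$ suffices. Otherwise, take $\gamma$ to be the power of two in $(\gamma^*/2,\gamma^*]$. For the expectation bound, make this choice with $\delta=1/2$. Each round takes $\poly(1/\gamma)$ time, and $1/\gamma=O(\sqrt T)$.
\end{proof}

\section{Efficient Algorithm with Subgradient Feedback}\label{sec:grad}

We now prove Theorem~\ref{thm:grad}. The restriction of $g_t$ to $G$ lies in the polytope $\cG$ of nondecreasing functions $G\to[-1,1]$. We keep the bins and tracks of Section~\ref{sec:bins}, but we can no longer update pointers or observe reserves. At each level we now set
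\[
\lambda:=\eps/60,\qquad M:=\ln(1/L)/\lambda,\qquad h(Z):=\ln(1+LZ)+84L\ln(1+Z/L^3).
\]
We have $\lambda\ge200\alpha$. The function $h$ is used only at levels $j\ge1$. There it is admissible, because $Zh'(Z)\le1+84L\le43$.

\paragraph{Accounts and Moves.}
Every round is charged to an \emph{account} $a$, which has a point $b_a$ and a \emph{window} $W_a\ni b_a$. Each bin has a \emph{service account}, whose window is its cell. Each non-root bin also has a \emph{training account}, whose window is its block. The point of both accounts is the site of the bin. In addition, each block has a \emph{probe account} at each of its inner ends, whose window is the block. Probe accounts do not belong to any bin.

A \emph{move} consists of at most three accounts with a common window $W$, together with a distribution $q$ on them. There are two kinds.
\begin{itemize}
\item A \emph{service move} uses the service accounts of all bins of one open cell.
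\item A \emph{training move} uses the training account of one immature bin of a frontier, and the probe accounts of its block.
\end{itemize}
For each $e\in\cE(W)$, the move has exactly one service or probe account at $e$. We denote this account by $e$ as well. We allow every $q$ that is proportional to numbers $n_a\in\{1,2,4,\ldots,1/\eps\}$. Thus there are $O(J^3/\gamma)$ moves, and always
\begin{equation}\label{eq:q}
q_a\ge\eps/3\ge32\lambda^2.
\end{equation}
To execute a move in round $t$, we draw $a_t\sim q$ and predict $b_{a_t}$.

\paragraph{Estimated Reserves.}
Each account keeps the sum $X_a:=\sum_{t:\,a_t=a}g_t(b_a)$. For $e\in\cE(W_a)$, its reserve $R_{a,e}$ is the sum of $D_e$ over the same rounds. The reserve is not observed, so we keep an estimate $\widehat R_{a,e}$, initially $0$. For every account $a$ of the executed move and every $e\in\cE(W)$, we add to $\widehat R_{a,e}$ the observable quantity
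\[
y_{a,e}:=\frac{q_a}{q_e}\big(\I[a_t=e]\,D_e-4\lambda\big).
\]
The error $H_{a,e}:=R_{a,e}-\widehat R_{a,e}$ then changes by $z_{a,e}:=\I[a_t=a]\,D_e-y_{a,e}$. Accounts outside the move do not change.

A bin becomes mature the first time its training account satisfies $Z(\widehat R_a)\le L^3$. That account is in no later move, so from then on
\begin{equation}\label{eq:mature}
\widehat R_{a,e}\ge3M\quad\text{for all }e\in\cE(W_a).
\end{equation}

\begin{lemma}\label{lm:moments}
Fix $g\in\cG$ and a move, and write $y=y_{a,e}$ and $z=z_{a,e}$. Then $\lambda|y|\le1$ and $\lambda|z|\le1$. Over the draw of $a_t$,
\[
\E[-y+2\lambda y^2]\le q_a\Big(-D_e+\frac{10\lambda}{q_e}\Big),\qquad\E[-z+2\lambda z^2]\le0.
\]
\end{lemma}
\begin{proof}
We use $|D_e|\le1$ and \eqref{eq:q} throughout. First, $|y|\le2/q_e\le6/\eps$ and $|z|\le7/\eps$, which gives the range bounds. The first inequality follows from
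\[
\E y=q_a\Big(D_e-\frac{4\lambda}{q_e}\Big),\qquad
\E y^2\le\frac{q_a^2}{q_e^2}(2q_e+32\lambda^2)\le\frac{3q_a}{q_e}.
\]
Next, $\E z=4\lambda q_a/q_e$ and $z-\E z=D_e(\I[a_t=a]-\frac{q_a}{q_e}\I[a_t=e])$. So the variance of $z$ is zero if $a=e$, and is otherwise at most $q_a+q_a^2/q_e\le q_a/q_e$. Also $(\E z)^2\le q_a/q_e$. Hence $2\lambda\E z^2\le4\lambda q_a/q_e=\E z$.
\end{proof}

The potential of an account is
\[
P_a:=|W_a|\sqrt{X_a^2+\eps^{-2}}+\Phi_h(\widehat R_a)+\Phi_h(H_a),
\]
where the last two terms are omitted for the root. The last term appears only in the analysis. Let $\chi_a:=X_a/\sqrt{X_a^2+\eps^{-2}}\in[-1,1]$, and let $\theta_{a,e}$ be the weights \eqref{eq:potential} of $\widehat R_a$. For a move $m$, define
\begin{equation}\label{eq:Am}
A_m(g):=|W|\Big(\eps+\sum_aq_a\chi_ag(b_a)\Big)+\sum_aq_a\sum_{e\in\cE(W)}\theta_{a,e}\Big(-D_e+\frac{10\lambda}{q_e}\Big),
\end{equation}
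where $a$ ranges over the accounts of $m$. This function is affine in $g$, and the predictor knows its coefficients.

\begin{lemma}\label{lm:exists-move}
At any time and for every $g\in\cG$, some move $m$ has $A_m(g)\le14\gamma$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lm:response}. In case (a), use the service accounts of the given cell, and put $\tau_a:=\max\{|g(b_a)|,\eps\}$. In case (b), use the training account of an immature bin of the given frontier, with $\tau_a:=\mu$, and the probe accounts, with $\tau_e:=D_e$. In both cases $\tau_a\in[\eps,1]$ and $|g(b_a)|\le\tau_a$ for all $a$, and $\tau_e=D_e$ for $e\in\cE(W)$.

Let $n_a$ be the least power of two that is at least $1/\tau_a$. Then $1\le n_a\le1/\eps$, so this defines a move. Let $\tau:=\min_a\tau_a$. Since $1\le n_a\tau_a\le2$ and $1/\tau\le\sum_an_a\le3/\eps$, we have
\[
\eps/3\le q_a\tau_a\le2\tau.
\]
By the upper bound, the first term of \eqref{eq:Am} is at most $|W|(\eps+6\tau)\le7|W|\tau$. By the lower bound, $10\lambda/q_e\le30\lambda D_e/\eps=D_e/2$. So every summand of the second term is at most $-q_a\theta_{a,e}D_e/2\le0$.

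In case (a), $\tau\le2\eps$, so $A_m(g)\le14r\eps=14\gamma$. In case (b), $\tau=\mu$. The training account $a$ has the largest $n_a$, so $q_a\ge1/3$. Its bin is immature, so $Z(\widehat R_a)>L^3$ and hence $\sum_e\theta_{a,e}\ge42L$. Therefore
\[
A_m(g)\le7L\mu-\frac13\cdot42L\cdot\frac\mu2=0.\qedhere
\]
\end{proof}

\paragraph{Prediction Algorithm.} In round $t$:
\begin{enumerate}
\item Using Lemmas~\ref{lm:exists-move} and~\ref{lm:minimax}, compute a distribution $\kappa_t$ on moves such that $\E_{m\sim\kappa_t}A_m(g)\le15\gamma$ for all $g\in\cG$.
\item Draw a move from $\kappa_t$, execute it, and observe $g_t(p_t)$.
\item Update $X_{a_t}$ and the estimated reserves. After a training move, test its bin for maturity.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Let $\Psi_t:=\sum_aP_a$, evaluated after round $t$. Condition on the past, on $g_t$, and on the move $m$ drawn in round $t$. The function $X\mapsto\sqrt{X^2+\eps^{-2}}$ has second derivative at most $\eps$. So the first term of $P_{a_t}$ grows by at most
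\[
U_1:=|W|\big(\chi_{a_t}g_t(b_{a_t})+\eps\big)\in[-2,2].
\]
At most six other terms change, namely $\Phi_h(\widehat R_a)$ and $\Phi_h(H_a)$ for the accounts of $m$. Lemma~\ref{lm:drift} bounds their increments by quantities $U_2,\ldots,U_7$, padded with zeros if necessary. By Lemmas~\ref{lm:drift} and~\ref{lm:moments},
\[
\E\sum_{k=1}^7(U_k+\alpha U_k^2)\le A_m(g_t)+4\alpha.
\]
The adversary fixes $g_t$ before the move is drawn. Averaging over $m\sim\kappa_t$, we see that Lemma~\ref{lm:conc} applies with $\beta=16\gamma$.

We now bound the regret in terms of $\Psi_T$. Since $h(Z)\ge\ln(LZ)$, every vector $V$ satisfies $V_e\ge-M-\Phi_h(V)$. Applying this to $\widehat R_a$ and $H_a$ gives
\[
R_{a,e}\ge-2M-\Phi_h(\widehat R_a)-\Phi_h(H_a).
\]
For the training account of a mature bin, \eqref{eq:mature} gives the stronger bound $R_{a,e}\ge2M-\Phi_h(H_a)$.

Fix an account $a$ and a comparator $s$, and let $s'$ be the point of $W_a$ nearest to $s$. By convexity, the regret of $a$ against $s'$ is at most $X_a(b_a-s')\le|W_a||X_a|$. If $s\notin W_a$, then $s'$ is an inner end $e$, and by \eqref{eq:outward} passing from $s'$ to $s$ adds at most $-\dist(s,W_a)R_{a,e}$. As $\dist(s,W_a)\le1$ and $\Phi_h\ge0$, we conclude that
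\begin{equation}\label{eq:account}
\sum_{t:\,a_t=a}\big(\ell_t(b_a)-\ell_t(s)\big)\le
\begin{cases}
P_a-2M\dist(s,W_a)&\text{if $a$ is the training account of a mature bin},\\
P_a+2M\dist(s,W_a)&\text{otherwise}.
\end{cases}
\end{equation}

Apply \eqref{eq:labels} with one label for each bin and one for each probe account. The two accounts of a bin then face the same comparator. By \eqref{eq:account}, the regret of a label exceeds the total potential of its accounts by at most
\begin{itemize}
\item $2M(\dist(s,I)-\dist(s,B))\le2ML$ for a mature bin with cell $I$ and block $B$;
\item $4M$ for an immature bin that has been played, or for a probe account;
\item $0$ for the root bin, or for a bin that has never been played.
\end{itemize}
Level $j\ge1$ has $O(1/r)$ labels of the first kind. By \eqref{eq:frontier}, it has $O(1/L)$ labels of the second kind. It also has $O(1/r)$ accounts, each with initial potential $O(jL/\eps)$. Since $M=O(j/\eps)$ and $r\eps=\gamma$, the excess terms and initial potentials of level $j$ total
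\[
\frac j\gamma\cdot O\Big(L+\frac rL\Big)=O\Big(\frac{j2^{-j/3}}\gamma\Big)
\]
by \eqref{eq:decay}. The root has initial potential $1/\gamma$. Hence $\sr\le\Psi_T-\Psi_0+O(1/\gamma)$, and Lemma~\ref{lm:conc} yields \eqref{eq:final}. The choice of $\gamma$ and the running time are as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{acfs}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem[Blackwell(1956)]{blackwell}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6(1), 1956.

\bibitem[Blum and Mansour(2007)]{bm}
A.~Blum and Y.~Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[Dagan et~al.(2024)]{ddfg}
Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In \emph{STOC}, 2024.

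\bibitem[Dagan et~al.(2025)]{barrier}
Y.~Dagan, C.~Daskalakis, M.~Fishelson, N.~Golowich, R.~Kleinberg, and P.~Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. In \emph{STOC}, 2025.

\bibitem[Fishelson et~al.(2025)]{full-swap}
M.~Fishelson, R.~Kleinberg, P.~Okoroafor, R.~Paes Leme, J.~Schneider, and Y.~Teng. Full swap regret and discretized calibration. In \emph{ALT}, 2025. arXiv:2502.09332.

\bibitem[Foster and Vohra(1997)]{fv}
D.~Foster and R.~Vohra. Calibrated learning and correlated equilibrium. \emph{Games and Economic Behavior}, 21, 1997.

\bibitem[Freedman(1975)]{freedman}
D.~Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3(1), 1975.

\bibitem[Hu et~al.(2026)]{hsw}
L.~Hu, J.~Schneider, and Y.~Wu. Near-optimal swap regret minimization for convex losses. In \emph{COLT}, PMLR 336:3285--3313, 2026. arXiv:2602.08862.

\bibitem[Hu and Wu(2024)]{hw}
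L.~Hu and Y.~Wu. Calibration error for decision making. arXiv:2404.13503, 2024.

\bibitem[Kivinen and Warmuth(1997)]{kw}
J.~Kivinen and M.~Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Information and Computation}, 132(1), 1997.

\bibitem[Lee et~al.(2022)]{amf}
D.~Lee, G.~Noarov, M.~Pai, and A.~Roth. Online minimax multiobjective optimization: Multicalibeating and other applications. In \emph{NeurIPS}, 2022.

\bibitem[Luo et~al.(2025)]{lss}
H.~Luo, S.~Senapati, and V.~Sharan. Simultaneous swap regret minimization via KL-calibration. In \emph{NeurIPS}, 2025.

\bibitem[Okoroafor(2026)]{oko}
P.~Okoroafor. Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856, 2026.

\bibitem[Peng and Rubinstein(2024)]{pr}
B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In \emph{STOC}, 2024.

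\bibitem[Qiao and Valiant(2021)]{qv}
M.~Qiao and G.~Valiant. Stronger calibration lower bounds via sidestepping. In \emph{STOC}, 2021.

\bibitem[Rivkin et~al.(2026)]{rivkin}
J.~Rivkin, R.~Deo-Campo Vuong, R.~Kleinberg, C.~Onyeze, E.~Sinanaj, and E.~Tardos. Improved multi-dimensional forecasting for swap regret. arXiv:2606.29533, 2026.

\end{thebibliography}

\appendix

\section{Related Work}\label{sec:related}

\subsection{Swap Regret Minimization}
Attaching an external regret algorithm to each action is the approach of \citet{bm}, which \citet{full-swap} adapted to convex losses. Our pointers play this role. \citet{ddfg} and \citet{pr} handle very large action spaces, at rates that are only slightly sublinear in $T$. The use of dyadic scales, with slope $\gamma/r$ matched to width $r$, is due to \citet{hsw}. The deepest steep cell in Lemma~\ref{lm:response} is a discrete version of their notion of width. What we add is the training of bins along tracks.

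\subsection{Online Calibration}
In $\ell_1$ calibration, a forecaster can bias its predictions to cover up earlier errors. This is the obstacle that the lower bound of \citet{qv} has to overcome, and the upper bound of \citet{barrier} exploits it. Training is in the same spirit, but it acts before the errors occur.

For binary outcomes, \citet{hw} obtain $\widetilde O(\sqrt T)$ swap regret for all bounded decision tasks at once. \citet{lss} and \citet{oko} obtain $\widetilde O(T^{1/3})$ rates for classes of proper losses. \citet{rivkin} study downstream agents with finitely many actions and vector outcomes. In these settings the loss is determined by a finite-dimensional outcome, whereas our adversary may choose any convex function.

\subsection{Potentials and Estimators}
Solving a minimax problem in each round to control a potential goes back to \citet{blackwell}; see also \citet{amf}. Exponential potentials with a variance correction are classical \citep{freedman}, and \citet{oko} uses them to offset sampling error against the drift of a proper loss. Adding a bias to importance-weighted estimates, as we do in Section~\ref{sec:grad}, follows the Exp3.P algorithm of \citet{acfs}.

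\section{Martingale Concentration}\label{sec:conc}

\begin{proof}[Proof of Lemma~\ref{lm:conc}]
Let $V_t:=\sum_kU_{t,k}$, so that $\Psi_T-\Psi_0\le\sum_tV_t$. The expectation bound follows from $\E[V_t\mid\mathcal F_{t-1}]\le\beta$. By convexity of $\exp$ and $\alpha|U_{t,k}|\le1$,
\[
\exp(\alpha V_t/7)\le\frac17\sum_k\exp(\alpha U_{t,k})\le1+\frac\alpha7\sum_k(U_{t,k}+\alpha U_{t,k}^2).
\]
Taking conditional expectations one round at a time gives $\E\exp(\frac\alpha7\sum_tV_t)\le\exp(\alpha\beta T/7)$. Markov's inequality now gives the tail bound.
\end{proof}

\section{Applying the Minimax Theorem}\label{sec:minimax}

\begin{proof}[Proof of Lemma~\ref{lm:minimax}]
Round each coefficient of $A_i$ to a dyadic rational, with error at most $\gamma/(2d+2)$. The resulting function $\widetilde A_i(z)=a_i+\langle v_i,z\rangle$ is within $\gamma/2$ of $A_i$ on $\cP$. The payoff $\sum_i\kappa_i\widetilde A_i(z)$ is affine in each of $\kappa$ and $z$, and both range over compact convex sets. The minimax theorem gives
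\[
\min_\kappa\max_{z\in\cP}\sum_i\kappa_i\widetilde A_i(z)=\max_{z\in\cP}\min_i\widetilde A_i(z)\le\beta+\gamma/2.
\]
So any minimizer $\kappa$ has the required property. Write $\cP=\{z:Cz\le w\}$. By linear programming duality, we can find a minimizer by minimizing $\sum_i\kappa_ia_i+\langle w,y\rangle$ over distributions $\kappa$ and vectors $y\ge0$ with $C^\top y=\sum_i\kappa_iv_i$. This is a rational linear program of polynomial size.
\end{proof}

\end{document}
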